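\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pref}{\mathit{Pref}}
\newcommand{\stmt}[1]{\par\vskip 6pt\noindent{\bf #1}\ }
\newcommand{\prf}{\par\vskip 4pt\noindent{\bf Proof.}\ }
\newcommand{\done}{\hfill$\Box$\par\vskip 6pt}

\begin{document}

\title{A Direct Correctness Proof for Incremental\\ Learning of Kripke Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The IKL algorithm learns a deterministic Kripke structure by inferring one finite automaton for each output bit. Its correctness theorem says that these automata are canonical once the input strings reach every live state. The existing proof simulates the learner by Angluin's ID algorithm and then appeals to the correctness of ID.

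We prove the theorem from the definitions, by one induction on strings and two counting arguments. The same reasoning shows that the reachable product of the learned automata is already state minimal. We also examine a test that the original pseudocode leaves undefined, and that allows an old hypothesis to be kept. Under one reading of this test the theorem still holds. Under another it is false, although learning still converges in the limit.
\end{abstract}

\section{Introduction}

In {\it learning-based testing}, a model of a black-box system is inferred from test executions, and a model checker searches this model for further tests \cite{MS11}. The IKL algorithm, described in detail by Sindhu \cite{Sindhu}, supplies such models for reactive systems. Its central component FID reads strings one at a time and maintains a family of deterministic finite automata (DFA), one for each output bit. The main result of \cite{Sindhu} is the correctness of FID, and the purpose of this paper is to give it a short and self-contained proof.

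The rest of Section 1 states the result and compares our argument with earlier ones. Section 2 fixes notation, and Section 3 describes the algorithm. Section 4 contains the proof. In Section 5 we apply the same argument to the Kripke structure assembled by IKL. In Section 6 we consider when an old hypothesis may be kept, and Section 7 concludes.

\subsection{The Correctness Problem}

Correctness Theorem 4.2.6 of \cite{Sindhu} concerns a Kripke structure $\A$ with one-bit projections $\A_1,\ldots,\A_n$, and input strings $s_1,\ldots,s_l$. Suppose that these strings, together with the empty string, reach all live states of all projections. The theorem asserts that FID terminates, and that its final $c$-th hypothesis is the minimum state DFA for $\A_c$, for each $c$. This is our Theorem 4.3.

FID names its states by {\it rows}. The row $E(w)$ of a string $w$ records which of finitely many suffixes extend $w$ to an accepted string. The learner only stores some rows, but $E(w)$ makes sense for every $w$. Our proof consists in showing that
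\[
\text{\it every string $w$ leads the final hypothesis to the state $E(w)$.}
\]
The hypothesis is then correct because $E(w)$ records whether $w$ is accepted. It is minimal because, in any correct automaton, the state reached by $w$ determines $E(w)$.

One point about the statement needs care. The proof in \cite{Sindhu} takes the final hypothesis to be the one synthesised from the final rows, and so does Theorem 4.3. However, the pseudocode in \cite{Sindhu} skips synthesis when the new input is ``consistent'' with the previous hypothesis, without defining this term. If the test compares the old hypothesis with all stored rows, we prove that the conclusion is unaffected (Theorem 6.3(i)). If it checks the new input string alone, the conclusion is false (Example 6.1), and we prove a corrected statement (Theorem 6.3(ii),(iii)).

\subsection{Literature Survey}

Learning from a live complete set of strings began with the ID algorithm of Angluin \cite{Angluin81}. Incremental versions were given by Parekh, Nichitiu and Honavar \cite{Parekh} and by Sindhu and Meinke \cite{IDS}. The proof for FID in \cite{Sindhu} follows the method of \cite{IDS}. It relates the loop counters by re-indexing functions, uses a doubly nested induction to match each execution with executions of ID, and finally invokes Theorem 3 of \cite{Angluin81}. We need none of these steps. In fact the simulation can fail when there are two output bits (Remark 4.5).

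The most economical earlier treatment of ID that we know is Theorem 17(1) of van Heerdt, Sammartino and Silva \cite{CALF}. In concrete terms, it starts from the minimal target automaton with an access string for every state. It constructs a homomorphism onto the hypothesis, and proves this map injective because distinct target states accept distinct languages. Thus it shows that the chosen suffixes separate all inequivalent states. Our proof has no separation step, and does not use the minimal automaton or the Myhill--Nerode theorem.

The ingredients that we do use are classical. Angluin \cite{Angluin87} showed that a string stored in a closed and consistent table leads the hypothesis to its own row. The same induction is applied to strings outside the table in the proof of Proposition 18 of \cite{CALF}, where it serves to analyse counterexamples. Our Row Lemma 4.2 is this induction, adapted to an implicit dead state and to tables that need not be closed. Counting rows is the easy half of Nerode's argument \cite{Nerode}, and termination is proved as for any partition refinement. Our contribution is to observe that these facts alone give the whole theorem.

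Learning separate output components has also been studied by Moerman \cite{Moerman}, who traces the idea to Rivest and Schapire, and by Koenders and Moerman \cite{KM}. Their algorithms use equivalence queries, which are not available to FID.

\section{Mathematical Preliminaries and Notation}

Fix a finite alphabet $\Sigma$. We write $\eps$ for the empty string, $\Pref(w)$ for the set of prefixes of $w$, and $\oplus$ for symmetric difference.

\stmt{2.1. Definition.}
An $n$-bit {\it deterministic Kripke structure} $\A$ consists of a state set $Q$, an initial state, a total transition function $\delta:Q\times\Sigma\to Q$ and an output function $\lambda:Q\to\{0,1\}^n$. We write $\A[w]$ for the state reached from the initial state by $w\in\Sigma^*$.

Structures $\A$ and $\B$ are {\it equivalent} if $\A[w]$ and $\B[w]$ have the same output for every $w$. A {\it canonical representation} of $\A$ is a finite equivalent structure with the least possible number of states.
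\vskip 6pt

In a one-bit structure, the states with output $1$ are {\it accepting}. A DFA is a finite one-bit structure. The {\it projection} $\A_c$ is obtained from $\A$ by keeping only output bit $c$, and $L_c$ is the language that it accepts.

\stmt{2.2. Definition.}
A state of $\A_c$ is {\it live} if some string leads from it to an accepting state. A set $P\subseteq\Sigma^*$ is {\it live complete} for $\A_c$ if every reachable live state equals $\A_c[\alpha]$ for some $\alpha\in P$.
\vskip 6pt

Following \cite{Angluin81}, an extra name $d_0$ stands for the states that are not live. We put $d_0v=d_0$ for all $v\in\Sigma^*$, agree that $d_0$ belongs to no language, and write $P'=P\cup\{d_0\}$.

\stmt{2.3. Definition.}
For a bit $c$ and a set $V\subseteq\Sigma^*$, the {\it row} of $x\in\Sigma^*\cup\{d_0\}$ is
\[
E^c_V(x)=\{\,v\in V \mid xv\in L_c\,\}.
\]
A name $\alpha\in P'$ {\it represents} a string $w$ (for bit $c$) if $\alpha v\in L_c\Leftrightarrow wv\in L_c$ for all $v\in\Sigma^*$.
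\vskip 6pt

We omit $c$ and $V$ when they are understood. If $\alpha$ represents $w$, then considering the suffixes $v$ and $\sigma v$ for $v\in V$ gives
\begin{equation}\label{rep}
E(\alpha)=E(w)\quad\text{and}\quad E(\alpha\sigma)=E(w\sigma)\quad\text{for all }\sigma\in\Sigma .
\end{equation}

\section{Architecture of the FID Algorithm}

FID maintains a finite set $P$ of strings, the set $T=P\cup P\Sigma$, and a finite set $V_c$ of suffixes for each bit $c$. We write $E^c$ for $E^c_{V_c}$, with the current value of $V_c$.

For each $c$ there is a table holding one set, initially empty, for each name in $T\cup\{d_0\}$. Whenever a new pair $(\alpha,v)$ appears in $T\times V_c$, the learner asks for the output of $\A[\alpha v]$. It puts $v$ into the set for $\alpha$ exactly when bit $c$ of the answer is $1$. Since $T$ and $V_c$ only grow, the set stored for $\alpha$ after each update is $E^c(\alpha)$.

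A {\it conflict} for bit $c$ is a triple $(\alpha,\beta,\sigma)\in P'\times P'\times\Sigma$ with
\[
E^c(\alpha)=E^c(\beta)\quad\text{and}\quad E^c(\alpha\sigma)\neq E^c(\beta\sigma).
\]
Each round of Algorithm \ref{fid} extends $P$, removes all conflicts and builds a family of hypotheses.

\begin{algorithm}[H]
{\bf Input:} strings $s_1,\ldots,s_l$, and query access to an $n$-bit structure $\A$.\\
{\bf Output:} families $H_0,\ldots,H_l$, each consisting of $n$ DFA.
\vskip 4pt
Start with $P=V_1=\cdots=V_n=\{\eps\}$. For $t=0,\ldots,l$ perform the following round, updating the tables after every change.
\begin{enumerate}
\item {\it Extension.} If $t>0$, add $\Pref(s_t)$ to $P$.
\item {\it Lazy refinement.} While some bit has a conflict, choose such a bit $c$, a conflict $(\alpha,\beta,\sigma)$ for it, and $\gamma\in E^c(\alpha\sigma)\oplus E^c(\beta\sigma)$. Add $\sigma\gamma$ to $V_j$ for each bit $j$ for which $(\alpha,\beta,\sigma)$ is a conflict.
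\item {\it Synthesis.} Let $H_t=(M^1_t,\ldots,M^n_t)$. The states of $M^c_t$ are the rows $E^c(\beta)$ for $\beta\in T$. The initial state is $E^c(\eps)$, and a state is accepting when it contains $\eps$. The transitions are given by two rules.

{\bf (S1)} A state equal to $E^c(\alpha)$ with $\alpha\in P'$ moves on $\sigma$ to $E^c(\alpha\sigma)$.

{\bf (S2)} Any other state moves on every letter to $\emptyset$. If this rule is used, $\emptyset$ is included among the states.
\end{enumerate}
\caption{\label{fid}The FID algorithm}
\end{algorithm}

Since $\emptyset=E^c(d_0)$, rule (S1) makes $\emptyset$ a rejecting sink whenever it is a state.

Algorithm \ref{fid} restates Algorithms 2--4 of \cite{Sindhu} without their counters. The printed versions contain some bookkeeping slips. Line 26 of Algorithm 2 omits the older extensions from $T$, and variables are mis-scoped in its lines 29--34 and in lines 6--12 of Algorithm 3. We have given these lines the meaning specified in Section 4.2 of that paper. The test in lines 40--42 of Algorithm 2 has no effect on the tables, and is the subject of Section 6.

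\section{Correctness of DFA Family Learning}

We first check that every round can be completed.

\stmt{4.1. Proposition.}
{\sl In every execution of FID, each round terminates and produces well defined DFA.}

\prf During refinement $P$ is fixed. Consider the finite set of triples $(j,\alpha,\beta)$ with $\alpha,\beta\in P'$ and $E^j(\alpha)=E^j(\beta)$. Adding suffixes cannot make unequal rows equal, so this set never grows. Each iteration removes the chosen triple $(c,\alpha,\beta)$, because $\sigma\gamma$ is added to $V_c$ and exactly one of $\alpha\sigma\gamma$ and $\beta\sigma\gamma$ lies in $L_c$. Hence refinement stops.

No conflict then remains, so the target in (S1) is independent of the choice of $\alpha$. The target is a state, since $\alpha\sigma\in T$ for $\alpha\in P$, and $E^c(d_0\sigma)=E^c(d_0)$.
\done

Next we determine the state that a hypothesis reaches on a given string. This string need not occur in the table.

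\stmt{4.2. Row Lemma.}
{\sl Let $P,V\subseteq\Sigma^*$ and $E=E^c_V$. Let $M$ be a DFA with initial state $E(\eps)$ that obeys {\rm (S1)} for $P$ and $E$. If every proper prefix of $w$ has a representative in $P'$, then $M[w]=E(w)$.}

\prf We use induction on $|w|$. The case $w=\eps$ is given. For $w=u\sigma$, let $\alpha\in P'$ represent $u$. By the induction hypothesis and (\ref{rep}), $M[u]=E(u)=E(\alpha)$. By (S1) and (\ref{rep}), $M[u\sigma]=E(\alpha\sigma)=E(u\sigma)$.
\done

The main theorem now follows.

\stmt{4.3. Correctness Theorem.}
{\sl Suppose that $\{\eps,s_1,\ldots,s_l\}$ contains a live complete set for each projection of $\A$. Then every execution of FID on $s_1,\ldots,s_l$ terminates, and $M^c_l$ is a canonical representation of $\A_c$ for each $1\le c\le n$.}

\prf Termination is Proposition 4.1. Fix $c$, let $M=M^c_l$, and let $P$, $T$ and $E=E^c$ have their final values. Then $P$ is live complete for $\A_c$. Every string $w$ therefore has a representative in $P'$: if $\A_c[w]$ is live, take a string of $P$ that reaches it, and otherwise take $d_0$. The Row Lemma gives
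\begin{equation}\label{run}
M[w]=E(w)\qquad\text{for all }w\in\Sigma^*.
\end{equation}
Since $\eps\in V_c$, we obtain
\[
M\text{ accepts }w\iff \eps\in E(w)\iff w\in L_c .
\]

It remains to count states. Each $\beta\in T$ has a representative, so by (\ref{rep}) rule (S2) is not used, and every state of $M$ is the row of a string. Let $\B$ be any structure equivalent to $\A_c$. Then $E(w)$ consists of those $v\in V_c$ that lead from $\B[w]$ to an accepting state, so $\B[w]$ determines $E(w)$. Hence strings have at most as many distinct rows as $\B$ has states, and $M$ is no larger than $\B$.
\done

The proof is valid for all choices made during refinement, and for any policy of sharing $\sigma\gamma$ with bits other than $c$. The Row Lemma also applies before $P$ is live complete, and yields the compatibility result of \cite[Theorem 4.2.7]{Sindhu}.

\stmt{4.4. Corollary.}
{\sl For arbitrary inputs, at the end of round $t$ we have $M^c_t[\beta]=E^c(\beta)$ for all $\beta\in T$. In particular, $M^c_t$ agrees with $\A_c$ on $\eps,s_1,\ldots,s_t$.}

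\prf As $P$ is prefix closed, each proper prefix of $\beta$ lies in $P$ and represents itself. So the Row Lemma applies, and $M^c_t$ accepts $\beta$ exactly when $\eps\in E^c(\beta)$, that is, when $\beta\in L_c$.
\done

\stmt{4.5. Remark.}
Simulation Theorem 4.2.4(i)(a) of \cite{Sindhu} asserts that some execution of ID produces the suffixes in $V_c$ in the same order as FID. Lazy refinement can violate this. Take $\Sigma=\{a\}$, $L_1=\{a^3\}$, $L_2=\{a^2\}$ and $s_1=a^3$. Round 0 has no conflict. In round 1, the triple $(a^2,d_0,a)$ is a conflict for bit 1 only, and choosing it adds $a$ to $V_1$. Now $(a,d_0,a)$ is a conflict for both bits. Choosing $c=1$ gives $\gamma=a$, so the first suffix added to $V_2$ is $a^2$. But the first suffix that ID adds to $\{\eps\}$ always has length one.

\section{Subdirect Product and Minimisation}

IKL combines $M^1_l,\ldots,M^n_l$ by running them in parallel and listing their $n$ outputs. The reachable part $\K$ of this product is the {\it subdirect product} of \cite{Sindhu}. Identity (\ref{run}) settles both its behaviour and its size.

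\stmt{5.1. Theorem.}
{\sl Under the assumptions of Theorem 4.3, $\K$ is a canonical representation of $\A$.}

\prf By (\ref{run}), $\K[w]=(E^1(w),\ldots,E^n(w))$ for every $w$, and these are all the states of $\K$. Bit $c$ of the output of $\K[w]$ is $1$ exactly when $w\in L_c$, so $\K$ is equivalent to $\A$. If $\B$ is equivalent to $\A$, then $\B[w]$ determines each $E^c(w)$, and hence $\K[w]$. Thus $\K$ is no larger than $\B$.
\done

The last stage of IKL merges behaviourally equivalent states of $\K$. Theorem 5.1 shows that there is nothing to merge once the inputs are live complete, contrary to a remark at the end of Section 5 of \cite{Sindhu}. A canonical model is therefore obtained without the minimisation algorithm of that paper, which we do not analyse here.

\section{Keeping an Old Hypothesis}

We now consider the option of skipping synthesis. The learner outputs $F_0=H_0$. For $t>0$ it outputs $F_t=F_{t-1}$ if $F_{t-1}$ passes a test after the refinement in round $t$, and $F_t=H_t$ otherwise. We distinguish two tests.
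\begin{itemize}
\item The {\it string test} requires that, for each $c$, the $c$-th DFA agrees with $\A_c$ on $s_t$.
\item The {\it table test} requires that, for each $c$, the $c$-th DFA agrees with $\A_c$ on all $\alpha v$ with $\alpha\in T$ and $v\in V_c$.
\end{itemize}
Neither needs any further query. The string test is the more literal reading of line 40 of \cite[Algorithm 2]{Sindhu}, but it is too weak.

\stmt{6.1. Example.}
Let $n=1$ and $\Sigma=\{a\}$, let $\A$ be the three-state DFA for $\{\eps,a\}$, and let the only input be $s_1=a$. The set $\{\eps,s_1\}$ is live complete. In round 0 we have $E(\eps)=E(a)=\{\eps\}$ and there is no conflict, so $F_0$ is the one-state DFA accepting $a^*$. It agrees with $\A$ on $s_1$. With the string test we get $F_1=F_0$, which wrongly accepts $aa$.
\vskip 6pt

For the positive results we need to know that a hypothesis which is correct early is also minimal.

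\stmt{6.2. Lemma.}
{\sl For arbitrary inputs, if $M^c_t$ accepts $L_c$ then it is a canonical representation of $\A_c$.}

\prf By the count in the proof of Theorem 4.3, it suffices to show that every state is the row of a string. Only a state $\emptyset$ introduced by (S2) is in question. By Corollary 4.4 this state is $M^c_t[\beta\sigma]$ for some $\beta\in T$ and $\sigma\in\Sigma$. It is a rejecting sink, so no string $\beta\sigma v$ lies in $L_c$. Hence $E^c(\beta\sigma)=\emptyset$.
\done

Call a family {\it canonical} if its $c$-th member is a canonical representation of $\A_c$ for every $c$.

\stmt{6.3. Theorem.}
{\sl

\noindent (i) With the table test, $F_l$ is canonical under the assumptions of Theorem 4.3.

\noindent (ii) With the string test, suppose that $\{\eps,s_1,\ldots,s_r\}$ is live complete for every projection, and that the test fails in a round $t\ge r$. Then $F_t$ is canonical and is never replaced.

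\noindent (iii) With the string test, if $\A$ is finite and the infinite sequence $s_1,s_2,\ldots$ contains every string, then $F_t$ is eventually constant and canonical.}

\prf (i) If the test fails in round $l$, or if $l=0$, Theorem 4.3 applies. Otherwise $F_l=H_u$ for some $u<l$, and this family passes the test in round $l$. Fix $c$ and put $M=M^c_u$. Let $U$ be the value of $V_c$ at the end of round $u$, let $E=E^c_U$, and let $P$ and $T$ have their final values.

For a state $q$ of $M$, let $g(q)$ be the set of $v\in U$ that lead from $q$ to an accepting state. The test gives $g(M[\alpha])=E(\alpha)$ for all $\alpha\in T$. We claim that $g(q)=q$ for all $q$. This is clear for the sink $\emptyset$. By Corollary 4.4 for round $u$, any other state is $q=E(\beta)=M[\beta]$ for some $\beta\in T$, and then $g(q)=E(\beta)=q$.

Hence $M[\alpha]=E(\alpha)$ for all $\alpha\in P\cup P\Sigma$. So $M$ obeys (S1) for $E$ and the final set $P$, the case of $d_0$ being unchanged. This set is live complete, so the Row Lemma gives $M[w]=E(w)$ for all $w$. Thus $M$ accepts $L_c$, and Lemma 6.2 applies.

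(ii) We have $F_t=H_t$, which is canonical by Theorem 4.3. It therefore passes all later tests.

(iii) Since $\A$ is finite, some $r$ satisfies the live completeness assumption of (ii). If a test fails in a round $t\ge r$, we apply (ii). Otherwise there is a last round $u$ in which synthesis takes place. The family $H_u$ is correct on $s_1,\ldots,s_u$ by Corollary 4.4, and on all later inputs because it passes their tests. So it is correct on every string, and canonical by Lemma 6.2.
\done

Part (iii) is identification in the limit in the sense of Gold \cite{Gold}.

\section{Conclusions}

The correctness of FID follows from the identity $M[w]=E(w)$, which gives both the language and the size of each final hypothesis. The same identity shows that the subdirect product is canonical. An implementation that wishes to skip synthesis and retain this guarantee should test the old hypothesis against the whole table.

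Our argument uses the refinement procedure only to obtain conflict-free tables with $\eps\in V_c$. Other ways of choosing and sharing suffixes can therefore be tried without a new correctness proof, provided that they terminate with such tables. It would be interesting to know which of them finds errors fastest in testing.

\end{document}
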